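\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\begin{center}
{\LARGE \textbf{On simultaneous biasedness of the two-sample Kolmogorov-Smirnov test}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\textbf{Abstract:} \textit{We ask whether one alternative can make the two-sample Kolmogorov-Smirnov test biased at all of its significance levels at once. For sample sizes $n\ge 5m/2$ we find an alternative which does so at every level whose critical value lies outside the window $[1/m,\,1/m+1/n)$. If $n$ is a proper multiple of $m$, a slightly narrowed uniform distribution does so at all levels but one. The window is a real obstacle. For all $n\ge m\ge2$, no alternative is biased to the first order at every level in it. If $m$ divides $n$, or $n$ is large enough in terms of $m$, then no alternative whatever is biased at every level in it.}

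\section{Introduction}

A biased test rejects some false hypothesis less often than a true one. This defect is usually demonstrated for one significance level, with an alternative tailored to that level. It is therefore tempting to regard it as an accident of the critical value.

In practice, however, one reports a $p$-value, and when many hypotheses are screened the threshold is not even known in advance. What matters then is whether the whole distribution of the $p$-value can move in the wrong direction. For the Kolmogorov-Smirnov test the question takes a simple form. Can two samples from different distributions be stochastically closer to each other than two samples from the same distribution?

We show that they can come within a single level of it. One alternative is often biased at every level that anybody would use. What stops it from being biased at all levels is a small group of levels which we identify explicitly.

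\section{Simultaneous biasedness of the Kolmogorov-Smirnov test}

Let $x_1,\dots,x_n$ and $y_1,\dots,y_m$ be independent samples from continuous distribution functions $F$ and $G$. We assume $n\ge m\ge2$ and put $N=n+m$ and $g=\gcd(n,m)$. The hypothesis $F=G$ is rejected for large values of
\[
D_{n,m}=\sup_x|\hat F_n(x)-\hat G_m(x)|.
\]
Write the ordered pooled sample as a word in the letters $x$ and $y$. Its path $S_0=0,S_1,\dots,S_N=0$ goes up by $m$ at each $x$ and down by $n$ at each $y$, and $nmD_{n,m}=\max_r|S_r|$. We write $P_G$ for probability under the alternative and $P_F$ for probability under the hypothesis, when all words are equally likely. For a multiple $c$ of $g$ let
\[
A_c=\{nmD_{n,m}\le c\},\qquad \alpha(c)=1-P_F(A_c).
\]
By a \emph{level} we mean one of the numbers $\alpha(c)$ lying in $(0,1)$. The test is \emph{biased} against $G$ at level $\alpha(c)$ if $P_G(A_c)>P_F(A_c)$, and $\mathscr A_{\alpha(c)}$ is the set of such $G$. The levels with
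\[
c=n+gt,\qquad t=0,1,\dots,m/g-1,
\]
form the \emph{window}. Their critical values $c/(nm)$ lie in $[1/m,\,1/m+1/n)$.

Applying $F$ to all observations does not change the word. So, unless stated otherwise, $F$ is uniform on $[0,1]$ and $G$ is a distribution on $[0,1]$, possibly with atoms.

Massey \cite{Ma} showed that the one-sample Kolmogorov test is biased. Gordon and Klebanov \cite{GK} carried this over to two samples of very different sizes, and found an unbiased level for $n=m$. Bubeliny \cite{B} computed the most biased distributions at the two smallest levels, and in some cases at the third. He also observed that the sets $\mathscr A_\alpha$ need not be nested. We study their intersection. (For $m=1$ it contains any $G$ concentrated near the median of $F$, which is why we assume $m\ge2$.)

We use a standard expansion, of the kind going back to Hoeffding \cite{H}. Let $p_i=p_i(c)$ be the proportion of words in $A_c$ whose $i$-th letter is $y$. Reversing a word preserves $A_c$, so $p_i=p_{N+1-i}$. Conditioning on the rank of $y_1$ gives
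\begin{equation}\label{pi}
\pi_c(y):=\frac{P_F(A_c\mid y_1=y)}{P_F(A_c)}
=\frac Nm\sum_{i=1}^Np_i\binom{N-1}{i-1}y^{i-1}(1-y)^{N-i}.
\end{equation}
Expanding the product measure $(F+(G-F))^{m}$, we get, with the total variation norm,
\begin{equation}\label{exp}
\frac{P_G(A_c)}{P_F(A_c)}=1+m\int(\pi_c-1)\,dG+O(\|G-F\|^2).
\end{equation}

Our first alternative moves a little mass inside one extreme tail. This device is familiar from one-sample tests \cite{Ma,T}. With two samples it works only at some levels, and the task is to find them.

\begin{theorem}\label{tail}
Let $n>m$. There is a distribution $G$ with a positive density such that the test is biased against $G$ at every level $\alpha(c)$ with $c\ge 2n^2/(n-m)$. If $n\ge5m/2$, then $G$ can be chosen so that the test is biased against it at every level outside the window.
\end{theorem}

\begin{proof}
Call $c$ \emph{good} if $p_1=\dots=p_r<p_{r+1}$ for some $r\ge1$. Then (\ref{pi}) gives $\pi_c(y)=\pi_c(0)+Cy^r+O(y^{r+1})$ with $C>0$. There are finitely many levels, so one $\delta\in(0,1/2)$ makes $\pi_c$ strictly increasing on $[0,2\delta]$ for all good $c$. Let $G$ have density $1-\varepsilon$ on $(0,\delta)$, density $1+\varepsilon$ on $(\delta,2\delta)$ and density $1$ elsewhere. By (\ref{exp}), for small $\varepsilon>0$ the test is biased against $G$ at all good $c$. It remains to show that the values of $c$ in the theorem are good.

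If $c<n$, no accepted word starts with $y$. Then $p_1=0$ and $c$ is good.

Let $n\le c<nm$. Replacing $yx$ by $xy$ at positions $r,r+1$ changes only $S_r$, and raises it to a value at most $rm$. For $r\le c/m$ this maps accepted words injectively to accepted words, so $p_r\le p_{r+1}$. Put
\[
s=\lfloor c/n\rfloor,\qquad i=\lceil ((s+1)n-c)/m\rceil .
\]
The path of $y^sx^iy$ stays in $[-c,c]$. It can be completed to an accepted word. Indeed, since $2c\ge N$, one of the two steps always stays in $[-c,c]$, and once one letter is exhausted the path moves monotonically to $0$. Replacing the last $xy$ of $y^sx^iy$ by $yx$ takes the path below $-c$. Hence the injection is not onto for $r=s+i$, and $c$ is good provided that
\begin{equation}\label{good}
s+i\le\lfloor c/m\rfloor .
\end{equation}

Write $\theta=n/m$. If $n+m\le c<2n$, then $s+i\le\lceil\theta\rceil\le\lfloor c/m\rfloor$. In general $i\le\lceil\theta\rceil$ and $c/m\ge s\theta$, so (\ref{good}) follows from $s(\theta-1)\ge\lceil\theta\rceil$. This holds for all $s\ge2$ if $\theta\ge5/2$. It also holds if $c\ge2n^2/(n-m)$, because then $s>c/n-1\ge(\theta+1)/(\theta-1)$.
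\end{proof}

For example, let $n=50$ and $m=20$. The window consists of $c=50$ and $c=60$, and $P_F(A_{60})=15^{10}/\binom{70}{20}<4\cdot10^{-6}$. So one alternative is biased at every level below $0.99999$. If $m\to\infty$ and $(n-m)/\sqrt m\to\infty$, the critical value $2n/(m(n-m))$ is $o(m^{-1/2})$. By Smirnov's limit theorem, one alternative is then biased at all levels below $1-o(1)$. In particular, the unbiasedness near the level $0.05$ suggested by the simulation in \cite{B} fails for such sample sizes.

\begin{remark}
Some condition on the sample sizes is needed. The test has an unbiased level for $n=m$ \cite{GK}, and its second smallest level is unbiased for $n=m+2$ \cite{B}. For $n=m+1$ let $\beta_1,\beta_2$ be the powers at the two smallest levels. The integral formulas of \cite{B} add up to
\[
\beta_1+\frac{\beta_2}{m}=n\int_0^1\big(x^{m-1}(1-G(x))^m+(1-x)^{m-1}G^m(x)\big)\,dx .
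\]
The integrand is smallest for $G(x)=x$, so the two sets $\mathscr A_\alpha$ are disjoint. Finally, $5/2$ cannot be replaced by $7/3$, since for $n=7$, $m=3$ the level $\alpha(14)=1/6$ is unbiased \cite{B}.
\end{remark}

The alternative of Theorem \ref{tail} is artificial. When $m$ divides $n$, the window is the single level $\alpha(n)$, and an ordinary change of scale has the same effect. The proof rearranges the steps of a path in the manner of Sparre Andersen \cite{SA}.

\begin{theorem}\label{scale}
Let $n=qm$ with an integer $q\ge2$. For all sufficiently small $\varepsilon>0$, the test is biased against the uniform distribution on $[\varepsilon,1-\varepsilon]$ at every level except $\alpha(n)$.
\end{theorem}

\begin{proof}
Since $\pi_c(0)=\pi_c(1)=Np_1/m$, formula (\ref{exp}) gives
\begin{equation}\label{der}
P_G(A_c)/P_F(A_c)=1+2\varepsilon(m-Np_1)+O(\varepsilon^2).
\end{equation}
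So we must show that $p_1<1/(q+1)$ for $c\ne n$. Divide the path by $m$. Its steps are now $+1$ and $-q$, and it is accepted if it stays in $[-K,K]$, where $K=c/m$. If $K<q$, then $p_1=0$. Let $q<K<n$.

Take an accepted word starting with $y$, and a number $u\in\{1,\dots,q\}$. Factor the word as $yBB'C$, where $yB$ ends at the first visit to $-u$ and $yBB'$ ends at the first return to $0$. The word $B$ is empty if $u=q$. Let $\tilde B'$ be $B'$ written backwards, and form
\[
W=\tilde B'\,y\,B\,C .
\]
Along $\tilde B'$ the path of $W$ goes from $0$ to $u$, staying in $[1,K]$ after the start. The displayed $y$ takes it to $u-q\le0$. Along $B$ it is the old path raised by $u$, so it stays in $[u-K,-1]$ until it ends at $0$. Along $C$ it is unchanged. Thus $W$ is accepted and starts with $x$.

The original word and $u$ can be recovered from $W$. The displayed $y$ is the first step ending at a height $\le0$, this step starts at height $u$, and $B$ runs from its end until the path is at $0$. Therefore $qp_1\le1-p_1$.

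To see that the inequality is strict, put $l=\lceil(K+1)/q\rceil$ and $e=lq-1-K$. Then $2\le l\le m$, and the word
\[
x\,y^{l-1}x^e\,y\,x^K(x^qy)^{m-l}
\]
is accepted. After its first $y$ the path stays negative until it reaches $-K$, because $q\ge2$ and $K>q$. If this word were of the form $W$, it would have $u=1$, and $B$ would go below $u-K$. This is impossible.
\end{proof}

Table \ref{tab} illustrates the theorem for $n=6$ and $m=3$. The derivatives are obtained from (\ref{der}).

\begin{table}[ht]
\centering
\caption{Uniform alternative on $[\varepsilon,1-\varepsilon]$ for $n=6$, $m=3$.}\label{tab}
\begin{tabular}{|c|ccccc|}
\hline
critical value & $1/6$ & $2/6$ & $3/6$ & $4/6$ & $5/6$\\
\hline
level & $83/84$ & $57/84$ & $28/84$ & $8/84$ & $2/84$\\
$p_1$ & $0$ & $9/27$ & $17/56$ & $25/76$ & $27/82$\\
derivative of power at $\varepsilon=0$ & $-1/14$ & $0$ & $-5/14$ & $-1/14$ & $-1/14$\\
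\hline
\end{tabular}
\end{table}

Both theorems leave out the window. We now show that its levels cancel each other exactly, for all sample sizes.

\begin{theorem}\label{weights}
For all $n\ge m\ge2$ there are strictly positive weights $w_0,\dots,w_{m/g-1}$ with sum $1$ such that
\begin{equation}\label{bal}
\sum_t w_t\,p_i(n+gt)=\frac mN\qquad(i=1,\dots,N).
\end{equation}
Consequently $\sum_tw_t\pi_{n+gt}\equiv1$, and the first-order term in (\ref{exp}) is never positive at all levels of the window.
\end{theorem}

\begin{proof}
The last sentence follows from (\ref{bal}) and (\ref{pi}). Let $R_1<\dots<R_m$ be the positions of the letters $y$. The extreme values of the path occur just before and just after these letters. Hence $A_{n+gt}$ is the event that, for all $j$,
\begin{equation}\label{ranks}
\ell_{j-1}<R_j\le r_j,\qquad r_j=\Big\lfloor\frac{Nj+gt}m\Big\rfloor,\qquad \ell_j=\Big\lceil\frac{Nj-gt}m\Big\rceil .
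\end{equation}
If $j$ is a multiple of $m/g$, then $r_j=\ell_j=Nj/m$. So the accepted words are the concatenations of $g$ words accepted for the sizes $n/g,m/g$ with the same $t$. If $m/g=1$, then $w_0=1$ satisfies (\ref{bal}). Otherwise it suffices to treat $g=1$ and $m\ge2$, which we now assume. Put $d=\lfloor N/m\rfloor\ge2$. All probabilities in this proof refer to the uniform distribution on $A_{n+t}$.

\emph{Step 1. Construction of the weights.} Write $Nj=mi_j+k_j$ with $0\le k_j<m$, and call $k_j$ the \emph{phase} of boundary $j$. The boundaries $1,\dots,m-1$ have the phases $1,\dots,m-1$ in some order.

Call a position $i$ \emph{regular} for $R_j$ if $\lceil N(j-1)/m\rceil<i\le i_j$. There is at least one such position. Only $R_j$ can occupy these positions, and it does so with equal probabilities. The remaining positions are $i_j+1$ for $1\le j<m$. If $k_j=k$, then $R_j$ can occupy $i_j+1$ exactly when $t\ge m-k$, and $R_{j+1}$ can occupy it exactly when $t\ge k$.

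Let $P_t(k)$ be the probability of $R_j=i_j+1$, where $k_j=k$. It is positive exactly when $t\ge m-k$. Reversal exchanges the phases $k$ and $m-k$, so $R_{j+1}=i_j+1$ has probability $P_t(m-k)$. Define $w_{m-1},\dots,w_1$ by the triangular system
\begin{equation}\label{tri}
\sum_{t\ge m-k}w_tP_t(k)=\frac kN\qquad(k=1,\dots,m-1),
\end{equation}
and put $w_0=1-\sum_{t\ge1}w_t$. At position $i_j+1$ the left side of (\ref{bal}) is $k/N+(m-k)/N=m/N$. Its sum over the regular positions of $R_j$ is
\[
1-\frac{k_j}N-\frac{m\lceil N(j-1)/m\rceil-N(j-1)}{N}=\frac mN\big(i_j-\lceil N(j-1)/m\rceil\big).
\]
So (\ref{bal}) holds at every position. It remains to prove that the weights are positive.

\emph{Step 2. A recursion.} Call boundary $j$ \emph{shared} if $r_j=\ell_j+1$, that is, if $t\ge\max(k_j,m-k_j)$. Let $\sigma_j$ be the proportion of increasing sequences $(R_1,\dots,R_j)$ satisfying (\ref{ranks}) in which $R_j=r_j$. Counting the choices of $R_j$ gives
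\begin{equation}\label{rec}
\sigma_j=\frac1{\lambda_j-o_{j-1}\sigma_{j-1}},\qquad\lambda_j=r_j-\ell_{j-1},
\end{equation}
where $o_{j-1}$ is $1$ if boundary $j-1$ is shared and $0$ otherwise. If boundary $j$ is shared, then $\lambda_j=1+\ell_j-\ell_{j-1}\in\{d+1,d+2\}$. By induction, $1/(d+2)\le\sigma_j\le2/5$ at shared boundaries.

Write $u_t(k)$ for $\sigma_j$ at a shared boundary of phase $k$, and let $u=u_t(k)$, $v=u_t(m-k)$. Joining the sequences to the left and to the right of this boundary, we obtain
\begin{equation}\label{join}
P_t(k)=\frac{u(1-v)}{1-uv}\ge\frac{3}{5(d+2)},\qquad p_{i_j}=\frac{u}{1-uv}.
\end{equation}

\emph{Step 3. Comparison of neighbouring phases.} For $2\le k\le m-1$ let $T_k$ be the set of $t$ with $\max(k,m-k+1)\le t\le m-1$. For these $t$ both phases $k-1$ and $k$ are shared. Put $\delta=1/((d+1)(d+2))$. We claim that
\begin{equation}\label{comp}
u_t(k)\ge u_t(k-1)\quad(t\in T_k),\qquad\sum_{t\in T_k}\big(u_t(k)-u_t(k-1)\big)\le\frac{25}{21}\,\delta .
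\end{equation}

Number the boundaries $l=0,1,2,\dots$ leftwards from the one of phase $k$. Up to a common translation, boundary $l$ has
\[
r=\lfloor(k-Nl+t)/m\rfloor,\qquad \ell=\lceil(k-Nl-t)/m\rceil .
\]
Compare this system with the one for $k-1$. On passing from $k-1$ to $k$, the number $r$ increases by one if $t\equiv Nl-k$, and $\ell$ increases by one if $t\equiv k-1-Nl\pmod m$. Otherwise they do not change. These two residues in $\{0,\dots,m-1\}$ add up to $m-1$, while every $t\in T_k$ exceeds $m/2$. So a given boundary $l$ changes for at most one $t\in T_k$, and only one of $r,\ell$ changes. Since $r-\ell\in\{0,1\}$ for $t\ge m/2$, a boundary changes exactly when it is shared in one system and not in the other.

Fix $t\in T_k$, and let $l\ge1$ be the first boundary which is not shared in both systems. It exists because the boundary of phase $0$ is never shared. If it is shared in neither system, then (\ref{rec}) gives $u_t(k)=u_t(k-1)$. Otherwise the value of (\ref{rec}) at boundary $l-1$ moves
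\[
\text{from }\ \frac1\lambda\ \text{ to }\ \frac1{\lambda-\sigma},\qquad\text{or from }\ \frac1{\lambda+1-\sigma}\ \text{ to }\ \frac1\lambda,
\]
with $\lambda\ge d+1$ and $0\le\sigma\le2/5$. Both increments lie in $[0,\delta]$. Each of the remaining $l-1$ steps of (\ref{rec}) multiplies the increment by a factor in $[0,4/25]$. Different $t$ with a nonzero increment have different $l$, and summing the geometric series proves (\ref{comp}).

On $[0,2/5]^2$ the function $u(1-v)/(1-uv)$ has $u$-derivative in $[0,1]$ and $v$-derivative in $[-2/5,0]$. Apply (\ref{comp}) to $k$ and to $m-k+1$, noting that $T_{m-k+1}=T_k$. We get
\begin{equation}\label{compP}
P_t(k)\ge P_t(k-1)\quad(t\in T_k),\qquad\sum_{t\in T_k}\big(P_t(k)-P_t(k-1)\big)\le\frac53\,\delta .
\end{equation}

\emph{Step 4. Positivity for $t\ge(m-1)/2$.} We prove by downward induction that $0<w_tP_t(m-t)\le1/N$. For $t=m-1$ this is (\ref{tri}). For smaller $t$ put $k=m-t$. Then $T_k=\{t+1,\dots,m-1\}$, and subtracting consecutive equations of (\ref{tri}) gives
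\[
w_tP_t(k)=\frac1N-\sum_{t'\in T_k}w_{t'}\big(P_{t'}(k)-P_{t'}(k-1)\big).
\]
By the induction hypothesis and (\ref{join}), $0<w_{t'}\le5(d+2)/(3N)$. By (\ref{compP}), the sum therefore lies between $0$ and $25/(9(d+1)N)$. This is less than $1/N$ because $d\ge2$.

\emph{Step 5. Positivity for the remaining $t$.} Let $1\le k\le m/2$, and take the boundary $j$ of phase $m-k$. We compare $p_{i_j}$ with $p_{i_j+1}$.
\begin{itemize}
\item If $t<k$, no boundary is shared. Then $p_{i_j+1}=0$ and $p_{i_j}=1/\lambda_j$, where $\lambda_j=\lfloor(n+k+t)/m\rfloor$.
\item If $k\le t<m-k$, only $R_j$ can occupy $i_j+1$, and $p_{i_j+1}=p_{i_j}$.
\item If $t\ge m-k$, then (\ref{join}) gives $p_{i_j+1}-p_{i_j}=v(1-2u)/(1-uv)>0$, with $u=u_t(m-k)$ and $v=u_t(k)$.
\end{itemize}
Hence (\ref{bal}) implies
\[
\sum_{t<k}\frac{w_t}{\lfloor(n+k+t)/m\rfloor}=\sum_{t\ge m-k}w_t\,\frac{v(1-2u)}{1-uv}.
\]
The weights on the right are positive by Step 4, so the case $k=1$ gives $w_0>0$. The fraction on the right increases in $v$ and decreases in $u$. By (\ref{comp}), when $k-1$ is replaced by $k$, no old term on the right decreases, and a new positive term appears. On the left the old terms, positive by induction, do not increase. So the new term on the left is positive, that is, $w_{k-1}>0$. Together with Step 4 this covers all $t$.
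\end{proof}

For instance, for $n=5$ and $m=4$ the weights are $5/117$, $13/117$, $44/117$ and $55/117$.

\begin{remark}
Every level of the window is needed. For $g=1$ we have $p_1+\dots+p_{i_j}=j-P_t(k_j)$, so (\ref{bal}) implies (\ref{tri}). The case $g>1$ reduces to this one as above. Thus, up to a factor, Theorem \ref{weights} gives the only linear relation among the polynomials $\pi_c-1$ of the window. If any one of them is left out, the others are linearly independent. By (\ref{exp}), some alternative is then biased at all the other levels of the window.
\end{remark}

Theorem \ref{weights} concerns only the first-order term. The next theorem concerns all alternatives, near or far.

\begin{theorem}\label{global}
For every $m\ge2$ there is $n_0(m)$ with the following property. If $m$ divides $n$, or if $n\ge n_0(m)$, then
\begin{equation}\label{main}
\sum_tw_t\,\frac{P_G(A_{n+gt})}{P_F(A_{n+gt})}<1\qquad\text{for every }G\ne F.
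\end{equation}
So every alternative has power strictly above the level at some level of the window. In particular, $\bigcap_\alpha\mathscr A_\alpha$ is empty and $D_{n,m}$ is never stochastically smaller under an alternative than under the hypothesis. One can take $n_0(2)=2$.
\end{theorem}

\begin{proof}
\emph{The case $n=qm$.} Here we use the original continuous $F$ and $G$ on the line. A word is in $A_n$ if each of its $m$ consecutive blocks of $q+1$ letters contains exactly one $y$. Let $K_j(z)$ be the probability that $qj$ observations from $F$ and $j$ from $G$ are all at most $z$ and form $j$ such blocks. Let $C_j$ be the value of $K_j(\infty)$ for $F=G$. We show by induction that
\[
K_j(z)\le C_jF(z)^{qj}G(z)^j .
\]
For $j=1$ this is an equality. Splitting off the last block gives
\[
K_{j+1}(z)=(j+1)\binom{qj+q}{q}\int_{-\infty}^z(F(z)-F(s))^q(G(z)-G(s))\,dK_j(s).
\]
We may assume $F(z)G(z)>0$. Integrate by parts, use the induction hypothesis, and put $u=F(s)/F(z)$, $v=G(s)/G(z)$. Then $K_{j+1}(z)$ is at most a constant times $F(z)^{qj+q}G(z)^{j+1}$ times
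\[
\int u^{qj}v^j\,d\big(-(1-u)^q(1-v)\big),
\]
with equality if $F=G$. The integral is taken along a monotone curve from $(0,0)$ to $(1,1)$. By Green's formula it equals its value along the diagonal minus
\[
qj\iint u^{qj-1}v^{j-1}(1-u)^{q-1}|u-v|\,du\,dv,
\]
where the integration is over the region between the curve and the diagonal. This completes the induction. For $j+1=m$ and $z=\infty$ the inequality is strict unless $F=G$, which proves (\ref{main}).

\emph{The case of large $n$.} We return to uniform $F$ and put $\Delta=G-F$.

\emph{Step 1. An exact expansion.} Fix $t$ and write $A=A_{n+gt}$. By (\ref{ranks}), $A$ is the event that
\[
y_{(j)}<x_{(b_j)},\qquad y_{(j+1)}>x_{(a_j)}\qquad(1\le j<m),
\]
where $a_j=\ell_j-j$ and $b_j=r_j-j+1$. We have $0\le b_j-a_j\le2$ and $|a_j-nj/m|<1$. For large $n$ also $b_j<a_{j+1}$. Put $\xi_j=G(x_{(a_j)})$, $\eta_j=G(x_{(b_j)})$, $\xi_0=0$ and $\eta_m=1$. Then $P_G(A)=m!\,EV$, where $V$ is the volume of
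\[
\{v_1<\dots<v_m:\ \xi_{j-1}<v_j<\eta_j\ \text{ for all }j\}.
\]
Let $V_{k,l}$ be the same volume for the coordinates $v_k,\dots,v_l$ only, equal to $1$ for an empty range. The order of $v_j$ and $v_{j+1}$ can fail only if both lie in $(\xi_j,\eta_j)$. Hence
\[
V=V_{1,j}V_{j+1,m}-\tfrac12(\eta_j-\xi_j)^2\,V_{1,j-1}V_{j+2,m},
\]
and the $V_{k,l}$ split in the same way. It follows that $V$ is a polynomial depending only on $m$, equal to $\prod_{j=1}^m(\xi_j-\xi_{j-1})$ when $\eta=\xi$ and $\xi_m=1$. Moreover $V_{1,j}$ is affine in $\eta_j$ with slope $V_{1,j-1}$, and $V_{j+1,m}$ is affine in $\xi_j$ with slope $-V_{j+2,m}$. So $V$ has degree two in the pair $(\xi_j,\eta_j)$, with quadratic part $-\frac12(\xi_j^2+\eta_j^2)V_{1,j-1}V_{j+2,m}$.

Expand $V$ around its value for $G=F$, in the increments $\Delta(x_{(a_j)})$ and $\Delta(x_{(b_j)})$. Taking expectations gives
\begin{equation}\label{taylor}
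P_G(A)=P_F(A)\Big(1+m\int(\pi_{n+gt}-1)\,dG\Big)-m!\,(\mathcal E-\mathcal R).
\end{equation}
The linear term is identified by applying (\ref{exp}) to $F+\varepsilon\Delta$. Further,
\[
\mathcal E=\tfrac12\sum_{j=1}^{m-1}E\Big[\big(\Delta(x_{(a_j)})^2+\Delta(x_{(b_j)})^2\big)V_{1,j-1}V_{j+2,m}\Big],
\]
with the volumes evaluated at $G=F$. The remainder $\mathcal R$ collects the monomials which involve increments with at least two different indices $j$.

By Theorem \ref{weights} the linear terms cancel in (\ref{main}). So it is enough to show that $\mathcal R<\mathcal E$ for each $t$. For $m=2$ the expansion is valid for every $n\ge2$, and $\mathcal R=0<\mathcal E$. This gives $n_0(2)=2$.

For general $m$, suppose that (\ref{main}) fails for infinitely many $n$, with $G=G_n\ne F$. All limits below are taken along a subsequence on which $n$ is constant modulo $m$. For $L>0$ put $I_j=\{x:|x-j/m|\le L/\sqrt n\}$.

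\emph{Step 2. $\Delta$ is small on $I_j$.} By Helly's theorem we may assume that $G_n(j/m+z/\sqrt n)$ tends to a monotone function $\Gamma_j(z)$ at its continuity points. The variables $\sqrt n(x_{(a_j)}-j/m)$ converge jointly to nondegenerate normal variables $Z_j$, and $\sqrt n(x_{(b_j)}-x_{(a_j)})\to0$ in probability. Put $U_j=\Gamma_j(Z_j)$, $U_0=0$ and $U_m=1$. For every $t$,
\[
\frac{P_G(A)}{P_F(A)}\to m^m\,E\prod_{j=1}^m(U_j-U_{j-1}).
\]
The factors are nonnegative and add up to $1$. Since (\ref{main}) fails, the inequality of arithmetic and geometric means forces $U_j=j/m$ almost surely. So $\Gamma_j\equiv j/m$, and $\Delta\to0$ uniformly on $I_j$ for every $L$.

\emph{Step 3. The term $\mathcal E$.} Let $X_j=x_{(a_j)}$, with density $f_j$. Condition on $x_{(a)}=x$, where $a\in\{a_j,b_j\}$. The observations on the two sides of $x$ are independent rescaled uniform samples. By homogeneity, the conditional expectation of $V_{1,j-1}V_{j+2,m}$ is a constant times $x^{j-1}(1-x)^{m-j-1}$. At $x=j/m$ it tends to $m^{2-m}$. The ratio of the density of $x_{(b_j)}$ to $f_j$ tends to $1$ uniformly on $I_j$. Therefore
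\[
\mathcal E=\sum_jE\big[\Delta(X_j)^2\rho_j(X_j)\big],
\]
where $\rho_j\to m^{2-m}$ uniformly on $I_j$, and $\rho_j(x)\ge\kappa\,(x(1-x))^m$ on $(0,1)$ with $\kappa>0$ independent of $n$. In particular $\mathcal E>0$.

\emph{Step 4. The term $\mathcal R$.} The number of terms of $\mathcal R$ depends only on $m$. Each has the form $E[\Delta(x_{(a)})\Delta(x_{(a')})\,\Xi]$, with $a\in\{a_j,b_j\}$, $a'\in\{a_{j'},b_{j'}\}$ and $j<j'$. Here $\Xi$ is a fixed polynomial in the order statistics $x_{(a_l)},x_{(b_l)}$, possibly multiplied by further increments. It is bounded. Let $f$ be the joint density of $(X_j,X_{j'})$, and $\tilde f$ that of $(x_{(a)},x_{(a')})$. The term equals
\[
E\big[\Delta(X_j)\Delta(X_{j'})\,\psi(X_j,X_{j'})\big],\qquad
\psi(x,x')=\frac{\tilde f(x,x')}{f(x,x')}\,E\big[\Xi\mid x_{(a)}=x,\ x_{(a')}=x'\big].
\]
The ratio $\tilde f/f$ is a bounded constant times powers of $x$, $x'-x$ and $1-x'$ with exponents in $[-2,2]$. It tends to $1$ uniformly on $I_j\times I_{j'}$. Given a point of $I_j\times I_{j'}$, all $x_{(a_l)}$ and $x_{(b_l)}$ are within $O_P(n^{-1/2})$ of $l/m$. So $\psi$ tends uniformly on $I_j\times I_{j'}$ to a constant $\psi_0$. If $\Xi$ contains a further increment, then $\psi_0=0$ by Step 2. Otherwise $\psi_0$ is the corresponding second derivative of $V$ at the point $\xi_l=\eta_l=l/m$.

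Put $\phi=\psi-\psi_0\mathbf 1_{I_j\times I_{j'}}$. By the Cauchy-Schwarz inequality,
\begin{equation}\label{cs}
E\big|\Delta(X_j)\Delta(X_{j'})\phi(X_j,X_{j'})\big|
\le\mathcal E\,\bigg(\iint_{x<x'}\frac{\phi(x,x')^2}{\rho_j(x)\rho_{j'}(x')}\,\frac{f(x,x')^2}{f_j(x)f_{j'}(x')}\,dx\,dx'\bigg)^{1/2}.
\end{equation}
The factor $f^2/(f_jf_{j'})$ is the product of the two conditional densities. The substitution $s=x/x'$, $s'=(1-x')/(1-x)$ maps the triangle onto $(0,1)^2$ and gives
\[
\frac{f^2}{f_jf_{j'}}\,dx\,dx'=\frac{\beta(s)\beta'(s')}{1-ss'}\,ds\,ds'.
\]
Here $\beta$ and $\beta'$ are the beta densities with parameters $(a_j,\,a_{j'}-a_j)$ and $(n+1-a_{j'},\,a_{j'}-a_j)$.

Each of $x$, $x'-x$, $1-x'$ and $1-ss'$ is at least $\tau=ss'(1-s)(1-s')$. So the integral in (\ref{cs}) is the expectation, under $\beta\otimes\beta'$, of a function bounded by a constant times a fixed power of $1/\tau$. All four beta parameters grow linearly in $n$. Hence every moment of $1/\tau$ is bounded for large $n$, and $(x,x')$ is within $O_P(n^{-1/2})$ of $(j/m,j'/m)$ under $\beta\otimes\beta'$. As $\phi\to0$ uniformly on $I_j\times I_{j'}$, the integral tends to $0$ when first $n\to\infty$ and then $L\to\infty$.

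For fixed $j<j'$, the constants $\psi_0$ add up to the mixed derivative of $\prod_l(\xi_l-\xi_{l-1})$ in $\xi_j$ and $\xi_{j'}$ at $\xi_l=l/m$. This derivative is $m^{2-m}$ if $j'=j+1$ and $0$ otherwise. Put $h_j=\Delta(X_j)\mathbf 1\{X_j\in I_j\}$. The largest eigenvalue of the form $\sum_{j=1}^{m-2}h_jh_{j+1}$ is $\cos(\pi/m)$. So for any $\varepsilon>0$, a suitable $L$ and all large $n$,
\[
\mathcal R\le m^{2-m}\sum_{j=1}^{m-2}Eh_jh_{j+1}+\varepsilon\mathcal E
\le m^{2-m}\cos\frac\pi m\sum_{j=1}^{m-1}Eh_j^2+\varepsilon\mathcal E
\le\Big(\cos\frac\pi m+2\varepsilon\Big)\mathcal E .
\]
For small $\varepsilon$ this gives $\mathcal R<\mathcal E$ for every $t$. Then (\ref{main}) holds for large $n$ in our subsequence, a contradiction.
\end{proof}

\begin{remark}
Theorem \ref{global} fails in the limit $n=\infty$. The one-sample statistic is $\frac1{2m}+\max_j|y_{(j)}-\frac{2j-1}{2m}|$. Moving mass to the right inside $[0,\frac1{2m}]$ makes it stochastically smaller. A finite first sample, however large, removes this possibility.
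\end{remark}

\section{Conclusion}

The bias of the two-sample Kolmogorov-Smirnov test is not tied to one critical value. For $n\ge5m/2$, a single alternative is biased at all levels outside a window of $m/\gcd(n,m)$ levels. When $n$ is a proper multiple of $m$, Theorems \ref{scale} and \ref{global} give the exact answer: one alternative can be biased at all levels but one, and never at all of them. For the sample sizes in Theorem \ref{global} it also follows that $D_{n,m}$ has its null distribution only if $F=G$.

Our alternatives are close to the hypothesis, and we have not estimated the size of their bias. Two further points remain open. For each $m\ge3$ there may be finitely many $n$ for which we have excluded bias at all levels only to the first order. We conjecture that (\ref{main}) holds for all $n\ge m\ge2$. We also do not know whether one alternative can be biased at all the usual levels when $3\le n-m=O(\sqrt m)$.

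\end{document}
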